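# On packing Dependence Complexes in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *dependence complex* is an active path together with directed paths which tie its colliders to the conditioning set $C$. We ask whether complexes obey a theorem of Menger's type. If many arrows must be removed from a DAG to make two sets d-separated by $C$, are there many complexes between them with no arrow in common? We prove that the least number $\tau$ of arrows to be removed and the largest number $\nu$ of such complexes satisfy $\nu\le\tau\le 2(|C|+1)\,\nu$. The upper bound is attained for all values of $|C|$ and $\nu$. Along the way we show that $\tau$ can be computed in polynomial time, whereas computing $\nu$ is NP-hard.

## 1 Introduction

A dependence read from a directed acyclic graph (DAG) can be traced to a subgraph responsible for it. An active path is not enough, because its colliders may be activated by descendants outside the path. In their study of inclusion of Bayesian networks, Kočka, Bouckaert and Studený (2001) therefore worked with *dependence complexes*, which are active paths with *ropes* attached. They showed that a dependence statement holds in a DAG iff the DAG contains a complex for it.

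There are then two ways to say that a dependence is robust: it survives the removal of any few arrows, or it has many explanations resting on disjoint sets of arrows. In undirected graphs the two agree, by Menger's theorem. We ask how they are related in DAGs. The answer is that they differ by a factor of at most $2(|C|+1)$, where $C$ is the conditioning set, and that this factor is exact.

We have not found this question in the literature, although Menger's theorem has been applied to d-separation in other ways. Acid and de Campos (1996) used flows to find smallest separating sets. The closest work is that of Sullivant, Talaska and Draisma (2010), whose min-max theorem counts treks which are disjoint on each of their two sides separately. The left side of one trek may overlap the right side of another there. Such overlaps are what we have to eliminate.

Section 2 recalls the notions we need and Section 3 brings the problem to a normal form. Section 4 treats the easier of the two quantities, the number of arrows to be removed. Section 5 describes the obstacles to packing complexes, including the extremal graphs. The main result is proved in Section 6.

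## 2 Basic concepts

Throughout, $G$ is a DAG over a finite set $N$ with the set of arrows $\mathcal A(G)$. The sets $A,B,C\subseteq N$ are pairwise disjoint, and $A,B$ are non-empty.

### 2.1 Graphical concepts

An arrow $x\to y$ has *tail* $x$ and *head* $y$. It *enters* a set $U$ of nodes if $y\in U$ and $x\notin U$, and it *leaves* $U$ if $x\in U$ and $y\notin U$. The number of arrows entering $U$ is denoted by $d(U)$.

A *trail* is a sequence of consecutively adjacent nodes, with repetitions allowed, and a *path* is a trail without repetitions. An inner occurrence of a node on a trail is a *collider* if both neighbouring arrows point to it. Every node counts as its own ancestor.

An undirected multigraph is *$t$-edge-connected* if it has at least two vertices and every cut has at least $t$ edges. We write $M+e$ and $M-e$ for adding and deleting an element.

### 2.2 Dependence complexes

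A path is *active* if its non-colliders are outside $C$ and each of its colliders has a descendant in $C$. If no active path joins $A$ and $B$, they are *d-separated* by $C$, written $A\perp\!\!\!\perp B\,|\,C\ [G]$ (Pearl 1988).

A *complex* consists of an active path between $A$ and $B$ and of one *rope* for each of its colliders outside $C$. The rope is a directed path from the collider to $C$ which meets $C$ only in its last node and the active path only in its first node. Different ropes have no node in common.

The following three conditions are known to be equivalent:

- $A$ and $B$ are not d-separated by $C$;
- $G$ contains a complex (Kočka et al. 2001, Lemma 3.1);
- $G$ contains an *active trail* between $A$ and $B$, that is, a trail whose colliders are exactly the occurrences of nodes of $C$ (Shachter 1998, Studený 1998).

## 3 Specific concepts

### 3.1 Packing number and removal number

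Complexes are called *disjoint* if they share no arrow. The *packing number* $\nu$ is the largest number of pairwise disjoint complexes. The *removal number* $\tau$ is the least number of arrows whose removal makes $A$ and $B$ d-separated by $C$. Equivalently, $\tau$ is the least size of a set of arrows meeting every complex. Hence $\nu\le\tau$.

### 3.2 Anchored form

The *anchored form* $D$ of $G$ is obtained in three steps.

1. Delete all arrows with tail in $C$.
2. Give every arrow $e$ with tail in $A\cup B$ a new tail $z_e$ of its own, and add an arrow from $z_e$ to the former tail. The added arrow is the *twin* of $e$.
3. Identify the nodes of $A$ into one node $\alpha$ and those of $B$ into one node $\beta$, retaining parallel arrows.

The graph $D$ is acyclic. The nodes of $T=C\cup\{\alpha,\beta\}$ are called *anchors*, and they have no children. Arrows other than twins are called *original* and are identified with arrows of $G$.

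A set $S$ of arrows of $D$ *connects* if there is a sequence of anchors from $\alpha$ to $\beta$ in which any two consecutive ones have a common ancestor in the graph formed by $S$. A *split* is a pair $(U,V)$ of disjoint sets of nodes of $D$ with $\alpha\in U$, $\beta\in V$ and $C\subseteq U\cup V$.

**LEMMA 3.1**

(i) If $S$ connects, then the original arrows in $S$ contain a complex of $G$.

(ii) The arrows of a complex which are present in $D$, together with their twins, connect.

(iii) $S$ fails to connect iff there is a split $(U,V)$ such that no arrow of $S$ enters $U$ or $V$.

**Proof:** (i) Take the anchors in the sequence distinct. For two consecutive ones choose directed paths in $S$ which lead to them from a common ancestor and share no other node. If a node $z_e$ occurs, it is that ancestor, one path is the twin of $e$, and the other starts with $e$. After dropping twins, each pair of paths is thus a collider-free trail of $G$ whose inner nodes are outside $A\cup B\cup C$. At an end lying in $C$, its arrow points to that end. The concatenation of these trails is an active trail between $A$ and $B$.

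(ii) Take a shortest active trail between $A$ and $B$ within the complex. It has no inner node in $A\cup B$ and no arrow with tail in $C$. Cut it at the occurrences of nodes of $C$. Every section consists of two directed paths with a common first node. One of them can be trivial only if the section leaves $A$ or $B$ by an arrow $e$, and then $z_e$ takes the place of the first node. So the anchors at the ends of each section have a common ancestor.

(iii) Suppose $S$ does not connect. Let $X$ be the set of anchors reachable from $\alpha$ by sequences as in the definition. The ancestors of $X$ and the ancestors of $T\setminus X$, both taken in $S$, form the required split. Conversely, given such a split, all ancestors in $S$ of $T\cap U$ lie in $U$ and all those of $T\cap V$ lie in $V$. No sequence can then pass from $U$ to $V$. □

We say that $S$ *joins* two nodes, which may coincide, if

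- both nodes are incident with arrows of $S$,
- $S$ is connected when directions are ignored, and
- every head of an arrow of $S$ is an anchor or the tail of an arrow of $S$.

The last requirement plays the role of the ropes.

**OBSERVATION 3.1** A set which joins $\alpha$ and $\beta$ connects.

**Proof:** Otherwise take a split as in Lemma 3.1(iii). Every node incident with $S$ is an ancestor in $S$ of an anchor, so it lies in $U\cup V$. No arrow of $S$ runs between $U$ and $V$, which contradicts the connectedness of $S$. □

## 4 Removal of arrows

In this section we express the removal number as an ordinary minimum cut.

**LEMMA 4.1** The number $\tau$ is the minimum of $d(U)+d(V)$ over all splits of $D$.

**Proof:** Given a split, remove from $G$ every arrow $e$ such that $e$ or its twin enters $U$ or $V$. By Lemma 3.1(ii) and (iii) no complex remains.

Conversely, let a set $F$ of arrows meet every complex. By (i), the arrows of $D$ outside $F$ do not connect. By (iii), there is a split for which all arrows entering $U$ or $V$ belong to $F$. No arrow enters both sets, so $d(U)+d(V)\le|F|$. □

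**LEMMA 4.2** The number $\tau$ can be found by one maximum flow computation. Moreover, there is a list of $\tau$ complexes such that every arrow belongs to at most two of them.

**Proof:** Form a network with two copies $x^\uparrow,x^\downarrow$ of every node of $D$. An arrow $x\to y$ gives arcs $y^\uparrow\to x^\uparrow$ and $x^\downarrow\to y^\downarrow$ of capacity one. Add arcs of infinite capacity $x^\uparrow\to x^\downarrow$ for all $x$, and $c^\downarrow\to c^\uparrow$ for $c\in C$. The source is $\alpha^\uparrow$ and the sink is $\beta^\downarrow$.

For a cut with source side $X$ put $U=\{x;\ x^\uparrow\in X\}$ and $V=\{x;\ x^\downarrow\notin X\}$. Its capacity is finite iff $(U,V)$ is a split, and then it equals $d(U)+d(V)$. So the maximum flow has value $\tau$, and it yields $\tau$ paths sharing no arc of capacity one. Each path crosses every cut. By Lemma 3.1(iii) and (i), the original arrows underlying it contain a complex. Finally, each arrow underlies only two arcs. □

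Note that the two-copy network is a standard device. It underlies the algorithm of Shachter (1998) and the proof in (Sullivant et al. 2010). For $C=\emptyset$ the minimum in Lemma 4.1 is a double cut problem of the kind solved by Bernáth and Pap (2017).

**OBSERVATION 4.1** $\tau^2\le 4\,|\mathcal A(G)|\,\nu$.

**Proof:** If $\tau>0$, one of the complexes in Lemma 4.2 has at most $2|\mathcal A(G)|/\tau$ arrows. Removing them lowers $\nu$ by at least one. It lowers $\tau$ by at most $2|\mathcal A(G)|/\tau$, and hence $\tau^2$ by at most $4|\mathcal A(G)|$. The claim follows by induction. □

## 5 Obstacles to packing

The packing number is less tractable, even when there are no ropes.

**OBSERVATION 5.1** It is NP-complete to decide whether $\nu$ is at least a given number, even if $C=\emptyset$.

**Proof:** Membership in NP is clear. Even, Itai and Shamir (1976) showed that it is NP-complete to decide whether an acyclic digraph has $k_1$ directed paths from $s_1$ to $t_1$ and $k_2$ from $s_2$ to $t_2$, all of them arrow-disjoint.

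Given an instance, subdivide any parallel arrows and add nodes $a_1,a_2,b_1,b_2$. Add $k_1$ new directed paths of length two from $a_1$ to $s_1$, and as many from $t_1$ to $b_2$. Add $k_2$ such paths from $b_1$ to $s_2$, and as many from $t_2$ to $a_2$. Put $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$.

A complex is now a collider-free path, so it uses at least one of the $k_1+k_2$ arrows with head $a_2$ or $b_2$. It uses exactly one iff it is a directed path from $a_1$ to $b_2$ or from $b_1$ to $a_2$. Thus $\nu\ge k_1+k_2$ iff the instance is solvable. □

Lemma 4.2 may suggest that $\nu\ge\tau/2$. This fails because a rope can block other complexes.

Let $k\ge0$, $p\ge1$ and $m=2p(k+1)$. Put $A=\{a\}$, $B=\{b\}$ and $C=\{c_1,\dots,c_k\}$. Let $g_1,\dots,g_m$ be the sequence

$$\underbrace{a,\dots,a}_{p},\ \underbrace{c_1,\dots,c_1}_{2p},\ \dots,\ \underbrace{c_k,\dots,c_k}_{2p},\ \underbrace{b,\dots,b}_{p}.$$

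The DAG $G_{k,p}$ has further nodes $x_i,y_i$ for $1\le i\le m$, nodes $v_{ij}$ for $1\le i\le j\le m$, and nodes $w_{ij}$ for $1\le i<j\le m$. Its arrows are

- $v_{ij}\to w_{ij}$, $\ w_{ij}\to v_{i+1,j}$ and $w_{ij}\to v_{i,j-1}$ for $i<j$,
- $v_{ii}\to g_i$, $\ a\leftarrow x_i\to v_{1i}$ and $v_{im}\leftarrow y_i\to b$ for all $i$.

Placing $v_{ij}$ at the point $(i+j,\ j-i)$, with $w_{ij}$ just below it, one gets a triangular grid with all arrows pointing downwards. The $x_i$ feed its left side and the $y_i$ its right side. The graph is its own anchored form.

**LEMMA 5.1** In $G_{k,p}$ one has $\tau=2p(k+1)$ and $\nu\le p$.

**Proof:** Removing the arrows $v_{ii}\to g_i$ destroys all complexes, so $\tau\le m$.

Let *column* $i$ be the directed path from $x_i$ through $v_{1i},v_{2i},\dots,v_{ii}$ to $g_i$. Let *row* $i$ be the directed path from $y_i$ through $v_{im},v_{i,m-1},\dots,v_{ii}$ to $g_i$. Different columns share no arrow, and neither do different rows. Consider a split $(U,V)$. If $g_i\in V$, then either $x_i\to a$ enters $U$, or $x_i\in U$ and an arrow of column $i$ enters $V$. If $g_i\in U$, then either $y_i\to b$ enters $V$ or an arrow of row $i$ enters $U$. The arrows found for different $i$ are different, so $\tau\ge m$ by Lemma 4.1.

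Now take $r\ge1$ disjoint complexes. A non-anchor node has degree at most three in the graph and at least two in any complex containing it. So the complexes share only anchors.

Give every arrow whose head is an anchor a head of its own, called a *port* of that anchor. The complexes fall into connected, node-disjoint *pieces*. The graph can now be drawn in a disc with the ports on the boundary in this order: those of $x_m,\dots,x_1$, then the *bottom ports* of $v_{11},\dots,v_{mm}$, then those of $y_m,\dots,y_1$. Every piece contains a grid node, and by following its arrows we see that it contains a bottom port.

The *span* of a piece is the interval from its first port to its last. By planarity, ports of two pieces cannot alternate. Hence two spans are disjoint or nested, and in the nested case the inner span contains no port of the outer piece.

The ports of each anchor are consecutive, which leaves $k+1$ *gaps* between successive anchors. Each complex is connected and contains $a$ and $b$, so every gap is covered by the spans of at least $r$ pieces. We distinguish two cases.

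**I.** No span covers all gaps. Then the two gaps next to some $c_h$ lie in different maximal spans. The pieces covering the left gap end at ports of $c_h$, and those covering the right gap begin at ports of $c_h$. These pieces are all different, so $2r\le2p$.

**II.** Some piece $\Pi$ with maximal span covers all gaps. Let $q$ be a bottom port of $\Pi$. The span of any other piece covering a gap avoids $q$. If $q$ is a port of $c_h$, the count from case I for the other pieces gives $2(r-1)+1\le2p$. If $q$ is a port of $a$, the other pieces covering the first gap begin at bottom ports of $a$ after $q$, so $(r-1)+1\le p$. The case of $b$ is symmetric.

In all cases $r\le p$. □

Note that $G_{0,1}$ is essentially the butterfly network of Ahlswede et al. (2000), and that planar grids are a familiar source of counterexamples in packing problems.

With $p=1$, any two complexes share an arrow while $\tau$ is arbitrarily large. So complexes do not have the Erdős–Pósa property. By contrast, Briański et al. (2024) proved this property for node-disjoint *tripods*, which resemble complexes with one collider except that both ends lie in the same prescribed set. Since $G_{k,1}$ has $(3m^2+7m)/2$ arrows, Observation 4.1 is also tight up to a constant factor.

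## 6 The packing theorem

In this section we show that the graphs $G_{k,p}$ are extremal.

**THEOREM 6.1** For every DAG and all pairwise disjoint $A,B,C$,

$$\nu\ \le\ \tau\ \le\ 2\,(|C|+1)\,\nu .$$

For all values of $|C|$ and $\nu$ there is a DAG with equality on the right. A family of $\lceil\tau/(2|C|+2)\rceil$ disjoint complexes can be found in polynomial time.

Fix an integer $s\ge0$ and put $t=s+1$. We sweep through $D$ from children to parents and end either with a split of value at most $2s(|C|+1)$ or with $t$ disjoint complexes. During the sweep only the first arrows of future paths are chosen. Their continuations are fixed afterwards.

### 6.1 The sweep

The sweep maintains a set $Z\supseteq T$ of *processed* nodes, closed under taking children and partitioned into *blocks*. Initially $Z=T$ and the blocks are singletons.

Arrows are gradually marked as *kept*, *reserved* or *discarded*, and marks never change. A kept arrow has both ends in one block. The set of reserved arrows is denoted by $R$. It is partitioned into *forks*, which are pairs of arrows with a common tail. A reserved fork is *inner* if its two heads lie in the same block. The other reserved forks are the edges of a multigraph $H$ whose vertices are the blocks.

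A set $M$ of arrows with heads in $Z$ is *routable* if there are arrow-disjoint directed paths of kept arrows, one for each $e\in M$, leading from the head of $e$ to an anchor. Trivial paths are allowed. Routability depends only on the multiset of heads, is decided block by block, and is not affected by later steps.

We use two standard consequences of Menger's theorem. First, $M$ is routable iff

$$h_M(W)\le \operatorname{out}(W)\qquad\text{for all } W\subseteq Z\setminus T, \tag{1}$$

where $h_M(W)$ counts the arrows of $M$ with head in $W$, and $\operatorname{out}(W)$ counts the kept arrows leaving $W$.

Second, the routable sets are the independent sets of a matroid (Perfect 1968). So if $M$ is not routable but some $M-e$ is, then $M$ has a unique minimal non-routable subset, its *circuit*. The circuit consists of those $e$ for which $M-e$ is routable, and all its heads lie in one block.

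The set $R$ will always be routable. Call $W\subseteq Z\setminus T$ *tight* if $h_R(W)=\operatorname{out}(W)$, and call a node *saturated* if it lies in a tight set. For an arrow $e\notin R$ with processed head, (1) shows that $R+e$ is routable iff that head is unsaturated.

Choose an unprocessed node $y$ all of whose children are processed. As long as $y$ is the tail of two unmarked arrows $e_1,e_2$ with unsaturated heads in different blocks, put $f=\{e_1,e_2\}$ and perform one of two steps.

- **Reservation.** If $H+f$ has no $t$-edge-connected subgraph, reserve the fork $f$.
- **Fusion.** Otherwise choose a maximal set of blocks inducing a $t$-edge-connected subgraph of $H+f$, and replace them by their union. The arrows $e_1,e_2$ stay unmarked.

Each step marks arrows or lowers the number of blocks, so the repetition stops. Then the following step is made.

- **Insertion.** The unmarked arrows from $y$ to unsaturated nodes now all end in one block. Keep them and add $y$ to that block, or to any block if there are none. Discard the remaining unmarked arrows with tail $y$.

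The sweep ends when all nodes of $D$ are processed.

**OBSERVATION 6.1** At all times $R$ is routable and $|R|\le 2s(|C|+1)$.

**Proof:** In a reservation, $R+e_1$ and $R+e_2$ are routable and the two heads lie in different blocks. So $R\cup f$ is routable.

Next, $H$ never has a $t$-edge-connected subgraph. Indeed, one arising in a fusion would contain the new block, and expanding that block would contradict maximality. A multigraph on $j$ vertices without such a subgraph has at most $s(j-1)$ edges. This well-known bound follows by induction on splitting along a cut with at most $s$ edges.

A fusion of $j$ blocks therefore makes at most $s(j-1)$ reserved forks inner. When $n$ blocks remain, there are at most $s(|T|-n)$ inner forks and at most $s(n-1)$ others. The total is at most $s(|T|-1)=s(|C|+1)$. □

**LEMMA 6.1** If $\alpha$ and $\beta$ lie in different blocks at the end, then $\tau\le 2s(|C|+1)$.

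**Proof:** A tight set $W$ stays tight, because $\operatorname{out}(W)$ does not change, $h_R(W)$ cannot decrease, and (1) holds for $R$. So the heads of all discarded arrows are saturated at the end.

The function $\operatorname{out}-h_R$ is submodular and non-negative, so a union of tight sets is tight. Hence the set $W^*$ of all saturated nodes is tight.

Let $U$ consist of the unsaturated nodes in the block of $\alpha$, and $V$ of all other unsaturated nodes. Anchors are unsaturated, so $(U,V)$ is a split. An arrow entering $U$ or $V$ is not discarded. If it is kept, its ends lie in one block, so its tail is saturated and it leaves $W^*$. If it is reserved, its head lies outside $W^*$. Therefore

$$d(U)+d(V)\ \le\ \operatorname{out}(W^*)+|R|-h_R(W^*)\ =\ |R| .$$

Now apply Lemma 4.1 and Observation 6.1. □

### 6.2 Passing through a block

It remains to show that a block can be crossed $t$ times. The difficulty is that the fork which causes a fusion is not reserved. This saving gives the exact constant, but it may leave us one path short. We show that an incoming and an outgoing path can then be made to meet, so that their common continuation becomes a rope.

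Add to $D$ two new nodes $\alpha^*,\beta^*$ with $t$ parallel *auxiliary* arrows $\alpha^*\to\alpha$ and $t$ auxiliary arrows $\beta^*\to\beta$. The new nodes are never processed, so the sweep is unaffected.

For a block $Q$, let $R(Q)$ be the set of arrows of the inner forks with heads in $Q$. An *entry* of $Q$ is an arrow with head in $Q$ which is neither kept nor in $R(Q)$. A *request* for $Q$ is a pair $(I,O)$ of sets of entries with $|I|=|O|\le t$ such that $M=R(Q)\cup I\cup O$ satisfies one of the following conditions:

(a) $M$ is routable;

(b) $I\cap O=\emptyset$, and $M-i$ and $M-o$ are routable for some $i\in I$ and $o\in O$.

If (a) fails for a request, the circuit of $M$ thus meets both $I$ and $O$.

The request is *served* by a bijection $\pi:I\to O$ which is the identity on $I\cap O$, together with pairwise disjoint sets $S_e$, $e\in I$, of arrows with heads in $Q$, such that $S_e$ joins the tails of $e$ and $\pi(e)$. Observe that the sets $\{e,\pi(e)\}$ are then pairwise disjoint.

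**LEMMA 6.2** At all times, every request for every block can be served.

**Proof:** We use induction on the number of steps. If the block is a single anchor, take any $\pi$ fixing $I\cap O$ and put $S_e=\{e,\pi(e)\}$. A reservation changes no block, no set $R(Q)$ and no entry. Two kinds of step remain.

**I. Insertion of $y$ into $Q$.** Let $(I,O)$ be a request for $Q+y$, and let $J$ be the set of arrows of $I\cup O$ with head $y$. If $J=\emptyset$, then $(I,O)$ was a request for $Q$. So assume $J\ne\emptyset$.

We define a map $\varphi$ on $M$ which is the identity outside $J$ and sends $J$ to kept arrows with tail $y$. These arrows were entries of $Q$ before the step and do not belong to $M$. By *advancing* $e\in J$ along a routing we mean that $\varphi(e)$ is the first arrow of the path of $e$.

*Case I.1: $M$ is routable.* Advance $J$ along a routing of $M$. Then $\varphi$ is injective and $\varphi(M)$ is routable.

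In the other cases let $\Gamma$ be the circuit of $M$. The arrows of $J$ have the same head, so either $J\subseteq\Gamma$ or $J\cap\Gamma=\emptyset$.

*Case I.2: $J\subseteq\Gamma$, and $J$ contains some $i\in I$ and some $o\in O$.* Advance $J-o$ along a routing of $M-o$ and put $\varphi(o)=\varphi(i)$. Then $\varphi(M)$ is routable. As $I\cap O=\emptyset$, the map $\varphi$ is injective on $I$ and on $O$.

*Case I.3: otherwise.* By the symmetry of $I$ and $O$ we may assume that $J\cap\Gamma=\emptyset$ or $J\subseteq\Gamma\cap I$. Choose $o\in\Gamma\cap O$, so that $o\notin J$, and advance $J$ along a routing of $M-o$. Then $\varphi$ is injective and $\varphi(M)-o$ is routable.

If $\varphi(M)$ is not routable, its circuit meets $\varphi(I)$, which gives (b). Indeed, when $J\cap\Gamma=\emptyset$, this circuit is $\Gamma$ itself. When $J\subseteq\Gamma\cap I$, the set $M\setminus J$ is routable, so the circuit must meet $\varphi(J)\subseteq\varphi(I)$.

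In all three cases $(\varphi(I),\varphi(O))$ was a request for $Q$ before the step. Let it be served by $\pi'$ and sets $S'$. Define $\pi(e)\in O$ by $\varphi(\pi(e))=\pi'(\varphi(e))$; this map fixes $I\cap O$. Obtain $S_e$ from $S'_{\varphi(e)}$ by adding those of $e,\pi(e)$ which lie in $J$. Whenever an arrow is added, its head $y$ is already a tail in $S'_{\varphi(e)}$. So $S_e$ joins the required nodes. The added arrows have their head outside $Q$, and each is added only once, so the sets remain disjoint.

**II. Fusion of $Q_1,\dots,Q_j$ into $Q$, caused by $f=\{e_1,e_2\}$.** Let $H_0$ be the subgraph of $H$ induced by these blocks. Then $H_0+f$ is $t$-edge-connected, and $R(Q)$ consists of the sets $R(Q_h)$ and of the arrows of the forks in $H_0$.

Let $(I,O)$ be a request for $Q$. We need $|I|$ edge-disjoint, possibly trivial, paths on the blocks $Q_h$. One is to start at the block of the head of each arrow of $I$, and one is to end at the block of the head of each arrow of $O$. For a set $\mathcal X$ of these blocks, let $\delta(\mathcal X)$ be the number of arrows of $I$ with heads in $\mathcal X$ minus the corresponding number for $O$. By Menger's theorem the paths exist iff the cut of every $\mathcal X$ has at least $\delta(\mathcal X)$ edges. As $\delta\le t$, they exist in $H_0+f$. Choose them within $H_0$ if possible.

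If this is impossible, some $\mathcal X$ has $\delta(\mathcal X)=t$, and its cut consists of $f$ and $s$ edges of $H_0$. With suitable numbering of $e_1,e_2$ we then have:

$(*)$ All heads of $I$ lie in $\mathcal X$ and no head of $O$ does. One path traverses $f$ from the head of $e_1$, which lies in $\mathcal X$, to the head of $e_2$, which does not.

Let $I_h$ consist of the arrows with head in $Q_h$ which belong to $I$ or to a fork by which a path arrives at $Q_h$. Let $O_h$ consist of those which belong to $O$ or to a fork by which a path departs from $Q_h$. No arrow is put into the same set twice, because the forks of $H_0$ contain no entry of $Q$, and under $(*)$ we have $e_1\notin O$ and $e_2\notin I$. So $|I_h|=|O_h|\le t$ is the number of paths visiting $Q_h$. All these arrows are entries of $Q_h$.

Put $M_h=R(Q_h)\cup I_h\cup O_h$. We check that $(I_h,O_h)$ is a request for $Q_h$.

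*Case II.1: the paths lie in $H_0$.* Then $M_h\subseteq M$, so (a) is inherited from $M$. If $M$ is not routable, its circuit contains some $i\in I$ and $o\in O$ and has all its heads in one block $Q_g$. For $h\neq g$ the set $M_h\subseteq M-i$ is routable. For $h=g$ the sets $I_g,O_g$ are disjoint, and (b) holds with $i$ and $o$.

*Case II.2: $(*)$ holds.* No $Q_h$ contains heads of both $I$ and $O$. So $M$ cannot have a circuit meeting both, and $M$ is routable. This gives (a) for all blocks except possibly those containing the heads of $e_1$ and $e_2$.

Let $Q_h$ contain the head of $e_1$, and suppose that $M_h$ is not routable. Then $e_1\notin M$, so $I_h\cap O_h=\emptyset$. The set $M_h-e_1\subseteq M$ is routable, and $e_1\in O_h$. By $(*)$,

$$M_h\setminus I\ \subseteq\ R+e_1 ,$$

and $R+e_1$ is routable because the head of $e_1$ is unsaturated. Hence the circuit of $M_h$ contains an arrow of $I$, which gives (b). The argument for $e_2$ is symmetric.

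By the induction hypothesis each $(I_h,O_h)$ is served, say with the bijection $\pi_h$. Start from $e\in I$ and apply the relevant $\pi_h$. If the result lies in $O$, call it $\pi(e)$. Otherwise it belongs to a fork by which a path departs. The other arrow of that fork lies in some $I_{h'}$, and we continue from it.

All these moves are injective, and crossing a fork never leads back to an arrow of $I$. So the chains starting at different arrows of $I$ use different serving sets and end at different arrows of $O$. Arrows of $I\cap O$ are fixed.

Let $S_e$ be the union of the serving sets along the chain of $e$. Consecutive sets are both incident with the tail of a fork, so $S_e$ joins the tails of $e$ and $\pi(e)$. Serving sets of different blocks have their heads in different blocks, so the sets $S_e$ are pairwise disjoint. □

**LEMMA 6.3** If $\alpha$ and $\beta$ lie in the same block at the end, then $\nu\ge s+1$.

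**Proof:** Let $Q$ be this block. Let $I$ and $O$ be the sets of auxiliary arrows into $\alpha$ and into $\beta$. Their heads are anchors and $R(Q)\subseteq R$ is routable, so (a) holds. Lemma 6.2 gives $t$ disjoint sets joining $\alpha^*$ and $\beta^*$.

The only neighbour of $\alpha^*$ is $\alpha$, and that of $\beta^*$ is $\beta$. After deleting the auxiliary arrows we therefore have $t$ disjoint sets joining $\alpha$ and $\beta$. By Observation 3.1 and Lemma 3.1(i), they contain $t$ disjoint complexes. □

**Proof of Theorem 6.1:** Run the sweep with $s=\nu$. By Lemma 6.3, $\alpha$ and $\beta$ end in different blocks, and Lemma 6.1 gives $\tau\le2(|C|+1)\nu$. Combined with Lemma 5.1, this shows that $G_{k,p}$ has $\nu=p$ and attains equality. For $\nu=0$ equality is trivial.

If $\tau>0$, run the sweep with $s=\lceil\tau/(2|C|+2)\rceil-1$. By Lemma 6.1, $\alpha$ and $\beta$ end in the same block, so Lemma 6.3 provides the complexes. The sweep has linearly many steps, and the proof of Lemma 6.2 issues one request for each block formed on the way. Each step and each request needs only polynomially many minimum cut computations. □

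**REMARK 6.1** The theorem also measures how badly inclusion of Bayesian networks can fail. Let $K$ be a DAG whose only non-adjacent pair is $\{a,b\}$, and let $C$ be the union of the parent sets of $a$ and $b$. By Lemma 5.2 in (Kočka et al. 2001), a DAG $L$ over the same nodes represents all independence statements of $K$ iff $a\perp\!\!\!\perp b\,|\,C\ [L]$. So, for every $s$, either $L$ has $s+1$ arrow-disjoint subgraphs each of which violates this inclusion, or removing at most $2s(|C|+1)$ arrows restores it. The graphs $L=G_{k,1}$ show that no bound independent of $K$ exists. ◊

## 7 Conclusion

Dependence complexes satisfy Menger's theorem up to the factor $2(|C|+1)$, and this factor cannot be lowered for any size of the conditioning set or any positive packing number. If every arrow may be used twice, as many complexes as the removal number can always be found. The dependence on $|C|$ thus arises only when the complexes must be strictly disjoint.

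We have dealt with arrows only. We leave open the corresponding sharp bound for complexes sharing no node outside $A\cup B\cup C$, where removal of arrows is replaced by deletion of nodes as in the e-separation of Evans (2012).
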